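# Lower bounds and posterior collapse for common-weights nested Dirichlet process priors in cluster-randomized trials with finitely many cluster types

Claude

*Autonomous unpublished manuscript*

**Abstract.** The atom-dependent nested dependent Dirichlet process (AD-nDDP) of Ohnishi and Li uses the same mixture weights in all arms of a cluster-randomized trial, and has full weak support. We determine what sharing the weights costs when mediators are categorical, each arm has finitely many cluster types, the cluster size is at least twice the number of types, and the atoms have a bounded positive density. For almost all type frequencies, heterogeneity in one arm slows the recovery of the type distribution in every other arm. With $I$ clusters, no prior on the common weights yields a consistent posterior that recovers this distribution faster than $I^{-1/3}$. The barrier is $I^{-1/4}$ if the observed-data law is learned at the parametric rate. The first exponent is attained in an example and the second by the AD-nDDP, whereas separate priors for the arms attain $I^{-1/2}$. We also derive the limiting AD-nDDP posterior for the unidentified cross-world coupling of types. It is supported exactly on the sparsest vertices of a transportation polytope. In an example with an own-by-peer interaction, g-computation that retains the latent classes converges to a spillover mediation effect of the wrong sign, although cross-world independence holds.

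## 1 Introduction

In a cluster-randomized trial (CRT), treatment can affect an individual through that individual's mediator and through the mediators of peers. Separating the two pathways requires a model for the mediators of a whole cluster. Ohnishi and Li (2024) proposed the AD-nDDP for this purpose. It combines the nested Dirichlet process (Rodríguez et al., 2008) with the single-weights dependent Dirichlet process (MacEachern, 1999), so treatment changes the atoms of a latent class but not its weight. Their Proposition 2 establishes full weak support, from which they argue that dependence through the atoms is flexible enough.

Several results support this view. Barrientos et al. (2012) proved large-support theorems for single-weights priors, and Pati et al. (2013) and Iturriaga et al. (2022) obtained posterior consistency for dependent mixtures. For one sample from a finite mixture, Rousseau and Mengersen (2011) compared prior volumes to decide whether superfluous components empty or merge. For Dirichlet process mixtures in that setting, Hairault et al. (2022) bounded the marginal likelihood, and Ascolani (2026) showed that the superfluous mass vanishes at nearly the parametric rate. The exponent $1/4$ for overfitted mixtures goes back to Chen (1995). We borrow his second-order identifiability argument and the volume comparison of Rousseau and Mengersen.

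These results leave two questions open. The first is whether common weights slow the learning of identified quantities. The second arises because a latent class carries one atom for each arm, so the model contains a cross-world coupling that the data do not identify. In regular partially identified models, the limiting posterior is the conditional prior on the identified set (Moon and Schorfheide, 2012). A finite mixture lies on the boundary of the present model, where that argument does not apply. Subsequent work on CRTs treats cross-world dependence as an explicit sensitivity parameter (Ohnishi et al., 2026). To our knowledge, the dependence selected by the prior itself has not been characterized.

We answer both questions for categorical mediators and finitely many cluster types, under Assumptions 1 and 2 below. First, we prove a lower bound that holds for every distribution of the common weights, including Pitman–Yor weights, truncated stick-breaking and weights tuned to the sample size. Second, we obtain the limiting posterior and the contraction rate of the AD-nDDP. Finally, we derive the consequence for the exit spillover mediation effect (ESME) when the outcome regression is known. All proofs are in the Appendix.

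### 1.1 A motivating example

Consider clusters of size at least four with one binary mediator. Under control, a cluster's mediator probability is $0.1$ or $0.9$, with frequencies $0.6$ and $0.4$. Under treatment it is $0.3$ or $0.7$, with the same frequencies. The two probabilities $x_0$ and $x_1$ are drawn independently, and all potential mediators are independent given them. Cross-world independence therefore holds. Let the mean outcome be the product of an individual's mediator and the average mediator of the peers. Then

$$\mathrm{ESME}=\mathbb E\{x_1(x_1-x_0)\}=0.25-0.46\times0.42=0.0568 .$$

The true coupling uses four latent classes. The observed data are explained equally well by the two classes $(0.1,0.3)$ and $(0.9,0.7)$, for which the ESME is $-0.02$. We show that the AD-nDDP posterior becomes certain of the second explanation.

## 2 Assumptions, Prior, and Estimands

### 2.1 Notation and data structure

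We observe independent clusters $(A_i,\mathbf M_i)$, $i=1,\dots,I$, of fixed size $N$. The arm $A_i\in\{0,\dots,L-1\}$ equals $a$ with probability $\lambda_a>0$, and there are no other covariates. The mediator vector is $\mathbf M_i\in\{0,\dots,d\}^N$. Two binary mediators correspond to $d=3$.

Let $\Theta\subset\mathbb R^d$ be the open simplex of category probabilities $\theta=(\theta(1),\dots,\theta(d))$. Put $\theta(0)=1-\sum_{c\ge1}\theta(c)$ and $f_\theta(\mathbf m)=\prod_{j}\theta(m_j)$.

**Assumption 1 (Finitely many cluster types).** In arm $a$, the law of $\mathbf M_i$ is $\int f_\theta\,dQ_a^\circ(\theta)$, where $Q_a^\circ=\sum_{t\in T_a}p_t\delta_{\theta_t}$ has positive frequencies and distinct points of $\Theta$. Moreover, $N\ge2\max_a|T_a|$.

We take the index sets $T_a$ to be disjoint, put $K=\sum_a|T_a|$, and write $P^\circ$ for the law of $(A_i,\mathbf M_i)$. The distribution $Q_a^\circ$ describes the between-cluster heterogeneity in arm $a$. The condition on $N$ ensures that it is identified.

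### 2.2 The prior

In the AD-nDDP, a cluster joins class $k$ with probability $\pi_k$. Its members independently join subclass $l$ with probability $w_{lk}$. In arm $a$ they then draw their mediators with category probabilities $\vartheta_{lk}(a)$. The sequences $(\pi_k)_k$ and $(w_{lk})_l$ are independent stick-breaking weights with $\mathrm{Be}(1,\alpha)$ and $\mathrm{Be}(1,\beta)$ sticks.

We allow $\alpha$ to be fixed or to have a gamma prior. We allow $\beta$ to be fixed or to be drawn independently for each class from a gamma distribution.

**Assumption 2 (Regular atoms).** The vectors $\vartheta_{lk}=(\vartheta_{lk}(a))_a$ are i.i.d., independent of the weights, and have a bounded, strictly positive density on $\mathcal X=\Theta^L$.

Uniform marginals with the independence copula are an example. The likelihood depends on the parameters only through

$$Q=\sum_k\pi_k\delta_{X_k},\qquad X_k=\sum_lw_{lk}\vartheta_{lk}.$$

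If $Q_a$ is the $a$th marginal of $Q$, the observed-data law is $P_Q(a,\mathbf m)=\lambda_a\int f_\theta(\mathbf m)\,dQ_a(\theta)$.

**Lemma 1.** *Under Assumption 2, the common law $H$ of the $X_k$ has a bounded, continuous, strictly positive density $h$ on $\mathcal X$.*

Given $\alpha$, we have $Q\sim\mathrm{DP}(\alpha H)$, so even the joint law of the arms has full weak support. By a *common-weights prior* we mean the same construction with an arbitrary law for $(\pi_k)$, independent of the $X_k$. This law may depend on $I$.

Write $\Pi_I$ for the posterior and $W_1$ for the Wasserstein distance. Let $\Delta(Q)=|P_Q-P^\circ|$ in the Euclidean norm, and let $\Delta_a(Q)$ be the norm of the block belonging to arm $a$. We write $Y=O_\Pi(r_I)$ if $\Pi_I(Y>M_Ir_I)\to0$ in probability for every $M_I\to\infty$. We write $Y=\Omega_\Pi(r_I)$ if the same holds for $\Pi_I(Y\le r_I/M_I)$.

### 2.3 Couplings and the spillover estimand

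A *cell* $e\in\prod_aT_a$ selects one type from each arm. We write $e\ni t$ if it selects $t$, and put $\theta^e=(\theta_{e_a})_a\in\mathcal X$. With $(B\gamma)_t=\sum_{e\ni t}\gamma_e$, the couplings of the types form the transportation polytope

$$\mathcal P=\{\gamma\ge0:B\gamma=p\}.$$

Every $Q^\gamma=\sum_e\gamma_e\delta_{\theta^e}$ with $\gamma\in\mathcal P$ reproduces $P^\circ$. Let $s$ be the smallest number of positive entries of any $\gamma\in\mathcal P$. Let $\mathcal P_*$ be the set of *sparsest couplings*, those with exactly $s$ positive entries.

The columns of $B$ on the support of a sparsest coupling are linearly independent, since otherwise a move along a null vector would remove a cell. Hence $\mathcal P_*$ consists of vertices, and $s\le\operatorname{rank}B\le K-L+1$. The frequencies range over a set of dimension $K-L$, in which the convex hull of $K-L$ columns is null. Therefore

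$$s=K-L+1=|T_a|+\sum_{a'\ne a}(|T_{a'}|-1)\quad\text{for Lebesgue-almost all }p.\tag{1}$$

Now let $L=2$. Each $\gamma\in\mathcal P$ defines a causal model in which a cluster draws a cell $e$ from $\gamma$, and then draws $\mathbf M_i(a)\sim f_{\theta_{e_a}}$ independently for $a=0,1$. Suppose $Y_{ij}(1,\mathbf m)$ equals a known function $\kappa(m_j,\mathbf m_{-j})$ plus an independent mean-zero error. The ESME compares treated with control peer mediators while holding the individual's own mediator at its treated value. It equals

$$\tau_\gamma=\sum_e\gamma_e\tau(\theta^e),\qquad \tau(x)=\mathbb E\{\kappa(M_1,\mathbf M_{-1})-\kappa(M_1,\mathbf M'_{-1})\},$$

where $\mathbf M\sim f_{x_1}$ and $\mathbf M'\sim f_{x_0}$ are independent. The product coupling $\gamma^\perp_e=p_{e_0}p_{e_1}$ satisfies the identification assumptions of Ohnishi and Li, specialized to one mediator.

## 3 Limits of Inference with Common Weights

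### 3.1 A lower bound for arbitrary weights

When $s>|T_a|$, every coupling divides some type of arm $a$ between two classes. Our first result limits how closely the posterior can bring those classes together.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $s>|T_a|$. There is $\eta_0>0$ with the following property. For every common-weights prior, and all positive sequences with $I^{-1/2}\le\varepsilon_I\to0$ and $I\varepsilon_I\rho_I^2\to0$,*

$$\Pi_I\{\Delta(Q)\le\eta_0,\ \Delta_a(Q)\le\varepsilon_I,\ W_1(Q_a,Q_a^\circ)\le\rho_I\}\to0\quad\text{in probability.}$$

*In particular:*

1. *If the posterior is consistent for $P^\circ$, then $W_1(Q_a,Q_a^\circ)=\Omega_\Pi(I^{-1/3})$.*
2. *If $\Delta(Q)=O_\Pi(I^{-1/2})$, then $W_1(Q_a,Q_a^\circ)=\Omega_\Pi(I^{-1/4})$.*

By (1), the hypothesis holds for almost all frequencies as soon as some *other* arm has two types. The bound holds at a fixed truth with well-separated types, and arm $a$ may be entirely homogeneous. A prior can improve on $I^{-1/4}$ only by fitting the observed data less accurately. The next result shows that this can happen, so the exponent $1/3$ cannot be improved in general.

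**Proposition 1 (Sharpness).** *Suppose Assumptions 1 and 2 hold with $d=1$ and $L=2$. Let arm $0$ have one type, and let arm $1$ have two types with frequencies $p_1,p_2$. Put $\varepsilon=I^{-1/3}$. Take the deterministic weights $(1-\varepsilon)p_1$ and $(1-\varepsilon)p_2$, followed by $I^4$ weights equal to $\varepsilon/I^4$. Then the posterior is consistent for $P^\circ$, and $W_1(Q_0,Q_0^\circ)=O_\Pi(I^{-1/3})$.*

This prior uses the true frequencies and serves only to establish sharpness.

### 3.2 The limiting posterior under the AD-nDDP

Let $Z$ be the Gaussian limit of $\sqrt I(\hat P-P^\circ)$, where $\hat P$ is the empirical law of the clusters.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and use the AD-nDDP prior. Let $M_I\to\infty$ with $M_II^{-1/4}\to0$. Then, jointly over $\gamma\in\mathcal P_*$,*

$$\Pi_I\{W_1(Q,Q^\gamma)\le M_II^{-1/4}\}\ \xrightarrow{d}\ q_\gamma(Z)=\frac{J_\gamma(Z)}{\sum_{\gamma'\in\mathcal P_*}J_{\gamma'}(Z)},$$

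*where $J_\gamma$ is the finite, strictly positive integral (8). Both $\Delta(Q)$ and the total weight outside the $s$ heaviest classes are $O_\Pi(I^{-1/2})$.*

The limits sum to one. Thus every sparsest coupling retains positive probability, and the rest of $\mathcal P$ is discarded although the likelihood is constant on it. With two arms and at least two types in each, the product coupling has $|T_0||T_1|>K-1$ cells, so it is always discarded.

**Corollary 1.** *In the setting of Theorem 2, if $s>|T_a|$, then $W_1(Q_a,Q_a^\circ)$ is both $O_\Pi(I^{-1/4})$ and $\Omega_\Pi(I^{-1/4})$. If $s=|T_a|$, it is $O_\Pi(I^{-1/2})$. If the arms instead receive independent nested Dirichlet process priors with the same marginal specifications, it is always $O_\Pi(I^{-1/2})$.*

When $s>|T_a|$, the slow rate is therefore caused entirely by the way the prior links the arms.

### 3.3 Consequences for g-computation

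The algorithm in the supplement of Ohnishi and Li (2024) retains the sampled class and subclass labels when it simulates both potential mediators. With categorical mediators and known $\kappa$, it draws $\tilde M_{ij}(a)$ independently from the atoms indicated by those labels and returns

$$\hat\tau=\frac1{IN}\sum_{i,j}\big\{\kappa(\tilde M_{ij}(1),\tilde{\mathbf M}_{i,-j}(1))-\kappa(\tilde M_{ij}(1),\tilde{\mathbf M}_{i,-j}(0))\big\}.$$

**Corollary 2.** *In the setting of Theorem 2 with $L=2$ and known $\kappa$, for every bounded continuous $g$,*

$$\mathbb E\{g(\hat\tau)\mid\text{data}\}\ \xrightarrow{d}\ \sum_{\gamma\in\mathcal P_*}q_\gamma(Z)\,g(\tau_\gamma).$$

Suppose each arm has two types, with frequencies $(p,1-p)$ and $(p',1-p')$. Then $\mathcal P$ is a segment, and the values $\tau_\gamma$ fill an interval. If $p'\notin\{p,1-p\}$, both ends of the segment have three cells, and the limiting posterior sits on the two endpoints of the interval. If $p'=p\ne1/2$, the diagonal coupling is the unique sparsest one, and the posterior converges to a point. In Section 1.1 this point is $-0.02$, while the true effect is $0.0568$.

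The discrepancy requires an own-by-peer interaction, because $\tau_\gamma$ does not depend on $\gamma$ when $\kappa$ is additive in its two arguments. It can be removed by redrawing the class labels independently for the two arms. That version targets $\int\tau\,d(Q_0\otimes Q_1)$, which converges to $\tau_{\gamma^\perp}$ by Corollary 1.

## 4 Concluding Remarks

In the setting studied here, the full weak support of the AD-nDDP cannot be strengthened to parametric-rate learning of cluster heterogeneity, and no other choice of common weights restores that rate. Nor does full support preserve uncertainty about cross-world dependence. Independent priors for the arms remove the first problem. The second calls for imposing the cross-world assumption explicitly during g-computation.

Our proofs do not cover continuous mediators, continuous type distributions or baseline covariates. Assumption 2 also excludes the diffuse probit base measure used by Ohnishi and Li, whose density on the probability scale is unbounded. We make no claim about their empirical analysis.

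## References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Barrientos, A. F., A. Jara, and F. A. Quintana (2012). On the support of MacEachern's dependent Dirichlet processes and extensions. *Bayesian Analysis* 7, 277–310.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics* 23, 221–233.

Cifarelli, D. M. and E. Regazzini (1990). Distribution functions of means of a Dirichlet process. *Annals of Statistics* 18, 429–442.

Hairault, A., C. P. Robert, and J. Rousseau (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

Iturriaga, A., C. A. Sing Long, and A. Jara (2022). On dependent Dirichlet processes for general Polish spaces. arXiv:2205.05635.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Annals of Statistics* 17, 722–740.

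MacEachern, S. N. (1999). Dependent nonparametric processes. *ASA Proceedings of the Section on Bayesian Statistical Science*, 50–55.

Moon, H. R. and F. Schorfheide (2012). Bayesian and frequentist inference in partially identified models. *Econometrica* 80, 755–782.

Ohnishi, Y., M. J. Daniels, and F. Li (2026). Causal sensitivity analyses for indirect and spillover mediation effects in cluster-randomized trials: Application to a pragmatic trial on chronic pain management. arXiv:2610.35884.

Ohnishi, Y. and F. Li (2024). A Bayesian nonparametric approach to mediation and spillover effects with multiple mediators in cluster-randomized trials. arXiv:2411.03489.

Pati, D., D. B. Dunson, and S. T. Tokdar (2013). Posterior consistency in conditional distribution estimation. *Journal of Multivariate Analysis* 116, 456–472.

Pitman, J. (1996). Random discrete distributions invariant under size-biased permutation. *Advances in Applied Probability* 28, 525–539.

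Rodríguez, A., D. B. Dunson, and A. E. Gelfand (2008). The nested Dirichlet process. *Journal of the American Statistical Association* 103, 1131–1154.

Rousseau, J. and K. Mengersen (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society, Series B* 73, 689–710.

## A Proofs of the Theorems

### A.1 Proof of Lemma 1

Drop the index $k$, put $n=Ld$, and let $g$ be the atom density, extended by zero. Given the weights, $X$ is the sum of its heaviest term and an independent remainder that has a density. The heaviest term has density at most $\|g\|_\infty w_{\max}^{-n}$. A convolution of a bounded function with an integrable one is continuous. Hence the conditional density of $X$ is continuous and obeys the same bound.

If $w_{\max}\le\epsilon\le1/(2n+2)$, the first $n+1$ sticks are all at most $2\epsilon$. This has probability at most $\mathbb E(4\beta\epsilon)^{n+1}$. Thus $\mathbb Ew_{\max}^{-n}<\infty$, and dominated convergence shows that $h$ is bounded and continuous.

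For positivity, write $X=w_1\vartheta_1+(1-w_1)X'$. Given the weights, the density at $x\in\mathcal X$ is $w_1^{-n}\mathbb E\,g(\{x-(1-w_1)X'\}/w_1)$. If $w_1$ is close enough to one, the argument of $g$ always lies in $\mathcal X$. This event has positive probability, so $h(x)>0$. ∎

### A.2 Preliminaries

Put $\sigma=I^{-1/2}$ and $z_I=(\hat P-P^\circ)/\sigma$. All posterior quantities considered depend on the data only through $z_I$. By the central limit theorem and Skorokhod's representation, it suffices to argue along a deterministic sequence $z_I\to z$. Constants $c,C>0$ may depend on this sequence, and $I$ is taken large.

Write $Qg=\int g\,dQ$ and $\phi(x)=P_{\delta_x}-P^\circ$, so that $P_Q-P^\circ=Q\phi$. For each arm, partition $\Theta$ into the Voronoi regions $V_t$ of its types, and put $C_e=\prod_aV_{e_a}$. For $t\in T_a$ define

$$\psi_{0,t}(x)=1_{V_t}(x_a)-p_t,\qquad\psi_{1,t}(x)=1_{V_t}(x_a)(x_a-\theta_t),$$

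and let $D(x)=\sum_a\min_{t\in T_a}|x_a-\theta_t|^2$.

**Lemma 2.** *(i) Every probability measure $Q$ on $\mathcal X$ satisfies $|Q\psi_0|+|Q\psi_1|+QD\le C\Delta(Q)$.*

*(ii) There are $\eta,\eta_0\in(0,1)$ such that, whenever $\Delta(Q)\le\eta_0$, some vertex of $\mathcal P$ has $Q(C_e)\ge\eta$ for every cell $e$ in its support.*

*Proof.* A monomial in $\theta$ of degree at most $N$ is the $f_\theta$-probability of an event. Hence $|(Q_a-Q_a^\circ)g|\le C_g\Delta(Q)$ for each polynomial $g$ of degree at most $N$. As in Lindsay (1989), take $g=\prod_{t\in T_a}|\theta-\theta_t|^2$. It vanishes at the types and is at least $c\min_t|\theta-\theta_t|^2$. This bounds $QD$.

Polynomials of the form $\sum_tg_t(\theta)\prod_{t'\ne t}|\theta-\theta_{t'}|^2$, with $g_t$ affine, have degree below $N$. They can take any prescribed values and gradients at the types. So each coordinate of $\psi_0$ or $\psi_1$ differs from such a polynomial in $x_a$ by at most $CD$. That polynomial has $Q_a^\circ$-integral zero, which proves (i).

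If $\mathcal P$ has $n_0$ vertices, each point of $\mathcal P$ dominates $1/n_0$ times some vertex. By (i) and compactness, the distance from $(Q(C_e))_e$ to $\mathcal P$ tends to zero uniformly as $\Delta(Q)\to0$. This proves (ii). ∎

The likelihood is proportional to $\ell_I(Q)=\exp\{-I\,\mathrm{KL}(\hat P\,\|\,P_Q)\}$. Pinsker's inequality and Lemma 2(i) give

$$\ell_I(Q)\le e^{-|Q\phi/\sigma-z_I|^2/2}\le C\exp\{-(|Q\psi_0|+|Q\psi_1|+QD)/\sigma\}.\tag{2}$$

Along any sequence with $Q\phi/\sigma\to y$, Taylor's theorem gives

$$\ell_I(Q)\to\ell(y;z):=\exp\Big\{-\frac12\sum_{a,\mathbf m}\frac{\{y(a,\mathbf m)-z(a,\mathbf m)\}^2}{P^\circ(a,\mathbf m)}\Big\}.\tag{3}$$

### A.3 Proof of Theorem 1

Sort the weights in decreasing order, which leaves the atoms i.i.d. For each arm, take small disjoint closed cubes in $\Theta$ centered at its types. Let $\mathcal K$ be the product over arms of their unions. On $\mathcal K$, the density $h$ lies between two positive constants. Off $\mathcal K$, the function $D$ is bounded below. By Lemma 2(i), we may decrease $\eta_0$ so that $\Delta(Q)\le\eta_0$ implies $Q(\mathcal K^c)\le\eta/4$.

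Put $R=(I\varepsilon_I)^{-1/2}$ and $\rho'=4\rho_I/\eta$. Then $R^2\le\sigma\le\varepsilon_I$ and $\rho'/R\to0$. For $t\in T_a$, call class $k$ *near* if $X_k\in\mathcal K$ and $|X_{k,a}-\theta_t|_\infty\le R$. Call it *tight* if the same holds with $\rho'$ in place of $R$. Let $k_*$ be the first near class, and let $S_t$ be the total weight of the tight classes other than $k_*$.

*Step 1: the event in the theorem forces $S_t\ge\eta/2$ for some $t$.* The vertex in Lemma 2(ii) has at least $s>|T_a|$ cells, so two of them share a type $t\in T_a$. Moreover,

$$\int\min_{t'\in T_a}|\theta-\theta_{t'}|\,dQ_a(\theta)\le W_1(Q_a,Q_a^\circ).\tag{4}$$

By Markov's inequality, $Q_a$ has mass at most $\eta/4$ farther than $\rho'$ from the types. Each of the two sets $C_e$ therefore contains tight classes of total weight at least $\eta/2$. At most one of these sets contains $k_*$.

*Step 2: the posterior probability that a given class $k\ne k_*$ is tight and $\Delta_a(Q)\le\varepsilon_I$ is small.* Fix the weights and indices $j<k$ with $\pi_k>0$. Condition on the following:

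- the event that $k_*=j$ and $k$ is near;
- all atom coordinates other than $X_{j,a}$ and $X_{k,a}$;
- the sum $\pi_jX_{j,a}+\pi_kX_{k,a}$.

The conditional posterior density of $X_{k,a}$ is proportional to $h(X_j)h(X_k)\ell_I(Q)$ on the set $\mathcal F$ where both classes remain near. Suppose $\mathcal F$ contains a point at which $k$ is tight and $\Delta_a(Q)\le\varepsilon_I$. Otherwise the conditional probability of this event is zero.

From that point, move each coordinate of $X_{k,a}$ by up to $R/2$, in the direction that pushes the same coordinate of $X_{j,a}$ toward that of $\theta_t$. Since $\pi_k\le\pi_j$ and $\rho'\le R/2$, both classes remain near. Hence $\mathcal F$ has volume at least $(R/2)^d$.

On $\mathcal F$, only the arm-$a$ block of $P_Q$ changes, and its entries have a constant sum. The linear terms in the expansion of $f$ at $\theta_t$ are fixed by the conditioning. So this block varies by $O(R^2)$ and stays within $O(\varepsilon_I)$ of the same block of $\hat P$. The derivative of the log-likelihood at $P$ in a zero-sum direction $y$ is $I\sum(\hat P/P-1)y$. The log-likelihood therefore varies by at most $CI\varepsilon_IR^2=C$ on $\mathcal F$.

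The conditional density is thus within constant factors of the uniform density on $\mathcal F$. The tight part of $\mathcal F$ has volume at most $(2\rho')^d$, so its conditional probability is at most $C(\rho'/R)^d$.

*Step 3: conclusion.* Average over the conditioning, sum over the disjoint events $\{k_*=j\}$, and then sum over $k$ with weights $\pi_k$. This gives

$$\int S_t\,1\{\Delta_a(Q)\le\varepsilon_I\}\,d\Pi_I\le C(\rho'/R)^d\le C(I\varepsilon_I\rho_I^2)^{d/2}.$$

Step 1 and Markov's inequality prove the main claim.

For part 1, let $\rho_I=o(I^{-1/3})$, take $\varepsilon_I=I^{-1/3}$, and use $\Delta_a(Q)\le CW_1(Q_a,Q_a^\circ)$. For part 2, let $\rho_I=o(I^{-1/4})$ and take $\varepsilon_I=M_I\sigma$ with $M_I\to\infty$ sufficiently slowly. ∎

### A.4 Proof of Theorem 2

Expectations in this section are under the prior. We use two standard facts for fixed $\alpha$, with $Q'\sim\mathrm{DP}(\alpha H)$.

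First, a size-biased atom of $Q$ has a $\mathrm{Be}(1,\alpha)$ weight, and the normalized remainder is an independent copy of $Q$ (Pitman, 1996). Dividing by the weight and iterating gives, for measurable $\Phi\ge0$,

$$\mathbb E\sum_{k_1,\dots,k_n\text{ distinct}}\Phi\big((\pi_{k_i},X_{k_i})_i,Q\big)=\alpha^n\!\int\mathbb E\,\Phi\Big((w_i,x_i)_i,\sum_iw_i\delta_{x_i}+\bar wQ'\Big)\bar w^{\alpha-1}\prod_i\frac{dw_i}{w_i}H(dx_i).\tag{5}$$

Here the integral is over $w_i>0$ with $\bar w=1-\sum_iw_i>0$.

Second, $\mathbb E(1+Q'g)^{-\alpha}=\exp\{-\alpha H\log(1+g)\}$ for bounded $g\ge0$ (Cifarelli and Regazzini, 1990). Take $g=D/\epsilon$, multiply by $\epsilon^{-\alpha}$, and let $\epsilon\downarrow0$. Since $h$ is bounded, $\log D$ is $H$-integrable, and

$$\mathbb E(Q'D)^{-\alpha}=e^{-\alpha H\log D}<\infty.\tag{6}$$

A vertex with $m$ cells will contribute on the scale

$$c_I(m)=\sigma^{m-1+d(Lm+K)/2}\times\begin{cases}\alpha^m\sigma^\alpha,&\alpha\text{ fixed},\\ \mathbb E(\alpha^{m-1}\sigma^\alpha),&\alpha\text{ gamma distributed}.\end{cases}$$

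In the gamma case, the last factor is of the order of a negative power of $\log I$. In both cases $c_I(m+1)=o(c_I(m))$, and we can fix an integer $n$ with $\sigma^{n/2}=o(c_I(s))$. Choose $\eta'\in(0,\eta/(2n))$ smaller than every positive entry of every vertex. Call a class *heavy* if its weight exceeds $\eta'$, and *light* otherwise.

*Step 1: light classes are negligible.* Let $\mathcal B$ be the event that the light classes have total weight at least $\eta$. On $\mathcal B$, the sum of $\pi_{k_1}\cdots\pi_{k_n}$ over ordered tuples of distinct light classes is at least $(\eta/2)^n$. Boundedness of $h$ gives $He^{-wD/\sigma}\le C(\sigma/w)^{1/2}$. For $n$ light weights, $\bar w^{\alpha-1}\le2$. By (2) and (5),

$$\mathbb E(\ell_I;\mathcal B)\le C\,\mathbb E(\alpha^n)\Big(\int_0^1He^{-wD/\sigma}\,dw\Big)^n\le C\sigma^{n/2}.$$

Also $\mathbb E(\ell_I;\Delta(Q)>\eta_0)\le e^{-cI}$ by (2). Both contributions are $o(c_I(s))$.

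For a vertex $\gamma$ with support $F$, a *selection* is a choice of one heavy class in each $C_e$, $e\in F$. Outside the two events just discarded, Lemma 2(ii) shows that some vertex has a selection.

*Step 2: local coordinates.* Fix any vertex $\gamma$, with support $F$ and $m=|F|$. For each type $t$, fix a pivot cell $e(t)\in F$ containing $t$. Given a selection $(w_e,x_e)_{e\in F}$, define $(r,b,u,v)$ by

$$w_e=(1-\sigma r)\gamma_e+\sigma b_e,\qquad\sum_{e\in F}b_e=0,$$

and, for each arm $a$ and $t\in T_a$,

$$x_{e,a}=\theta_t+\sqrt\sigma\,u_{et}\quad(e\ni t,\ e\ne e(t)),\qquad\sum_{e\ni t}w_e(x_{e,a}-\theta_t)=\sigma v_t.$$

Here and below, cells range over $F$. The unselected classes have total weight $\sigma r$.

Let $db$ be Lebesgue measure in $m-1$ of the coordinates of $b$. Then $\bar w^{\alpha-1}dw=\sigma^{\alpha+m-1}r^{\alpha-1}dr\,db$. There are $Lm-K$ vectors $u_{et}$ and $K$ vectors $v_t$, so

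$$dx=\sigma^{d(Lm+K)/2}\prod_tw_{e(t)}^{-d}\,du\,dv.$$

Define a finite measure $\nu_{I,\gamma}$ through its integrals of bounded continuous functions $g$:

$$\nu_{I,\gamma}g=c_I(m)^{-1}\,\mathbb E\Big\{\ell_I(Q)\sum_{\text{selections}}g(r,b,u,v)\Big\}.$$

By (5), the expectation given $\alpha$ equals

$$\sigma^{m-1+d(Lm+K)/2}\,\alpha^m\sigma^\alpha\ \mathbb E\int_0^{1/\sigma}r^{\alpha-1}G_I(r,Q')\,dr,\tag{7}$$

where, with $Q=\sum_ew_e\delta_{x_e}+\sigma rQ'$,

$$G_I(r,Q')=\int\ell_I(Q)\,g\ \prod_{e}\frac{h(x_e)1\{w_e>\eta',\,x_e\in C_e\}}{w_e}\ \prod_tw_{e(t)}^{-d}\ db\,du\,dv.$$

Where the integrand is nonzero,

$$Q\psi_0/\sigma=Bb+rQ'\psi_0,\qquad Q\psi_1/\sigma=v+rQ'\psi_1,\qquad QD/\sigma\ge\eta'|u|^2+rQ'D.$$

By (2), the integrand is therefore bounded in absolute value by

$$C\exp\{-|Bb+rQ'\psi_0|-|v+rQ'\psi_1|-\eta'|u|^2-rQ'D\}.$$

This bound does not involve $I$. Because $\gamma$ is a vertex, $B$ is injective on $\mathbb R^F$. Integration over $(b,u,v)$ then gives $|G_I(r,Q')|\le Ce^{-rQ'D}$.

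For fixed $(r,b,u,v,Q')$, we have $w_e\to\gamma_e$ and $x_e\to\theta^e$, so the indicators are eventually one. A second-order expansion gives $Q\phi/\sigma\to rQ'\phi+y_\gamma(b,u,v)$. The arm-$a$ block of $y_\gamma$ is

$$\lambda_a\sum_{t\in T_a}\Big\{(Bb)_tf_{\theta_t}+v_t^\top\nabla f_{\theta_t}+\frac12\sum_{e\ni t}\gamma_e\,u_{et}^\top\nabla^2f_{\theta_t}u_{et}\Big\},$$

where the pivot vector $u_{e(t)t}$ is determined by $\sum_{e\ni t}\gamma_eu_{et}=0$.

*Step 3: the limit for fixed $\alpha$.* By (6), $\mathbb E\int_0^\infty r^{\alpha-1}e^{-rQ'D}dr$ is finite. Dominated convergence and (3) show that $\nu_{I,\gamma}$ converges weakly to a measure $\nu_\gamma$ under which $u$ has a density. Its total mass is

$$J_\gamma(z)=\prod_{e\in F}\frac{h(\theta^e)}{\gamma_e}\prod_t\gamma_{e(t)}^{-d}\ \mathbb E\int_0^\infty\!\!\int r^{\alpha-1}\ell\big(rQ'\phi+y_\gamma(b,u,v);z\big)\,db\,du\,dv\,dr,\tag{8}$$

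which is finite and positive.

*Step 4: the limit for gamma-distributed $\alpha$.* The same conclusion holds with $r$ set to zero in (8) and the integration against $r^{\alpha-1}dr$ omitted. This defines $J_\gamma$ in the gamma case. To prove it, we average (7) over $\alpha$.

For $\alpha\ge1$, we have $\sigma^\alpha r^{\alpha-1}\le\sigma$ on the range of integration. Jensen's inequality and (6) give $\mathbb E(Q'D)^{-1}\le e^{-H\log D}$. These values of $\alpha$ thus contribute $O(\sigma)/\mathbb E(\alpha^{m-1}\sigma^\alpha)=o(1)$ to $\nu_{I,\gamma}g$.

The remaining contribution is the integral over $\alpha<1$ of

$$\Psi_I(\alpha)=\mathbb E\int_0^{1/\sigma}\alpha r^{\alpha-1}G_I(r,Q')\,dr$$

against the normalized prior reweighted by $\alpha^{m-1}\sigma^\alpha$. This law concentrates at zero, and $\Psi_I$ is uniformly bounded on $(0,1)$ by (6). It therefore suffices to find the limit of $\Psi_I(\alpha_I)$ for arbitrary $\alpha_I\to0$.

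The domination and expansion in Step 2 also show that $G_I(r_I,Q'_I)\to G_0$ whenever $r_I\to0$, for arbitrary $Q_I'$. Here $G_0$ is the limiting integral at $r=0$. Since $\int_0^\alpha\alpha r^{\alpha-1}dr=\alpha^\alpha\to1$, the range $r\le\alpha_I$ contributes $G_0+o(1)$. By (6), the rest is at most

$$C\big\{\Gamma(1+\alpha_I)e^{-\alpha_IH\log D}-\alpha_I^{\alpha_I}e^{-\alpha_I\sup D}\big\}\to0.$$

*Step 5: conclusion.* By Steps 3 and 4 with $g=1$, a vertex with $m>s$ contributes $O(c_I(m))=o(c_I(s))$ to $\mathbb E\ell_I$.

For $\gamma\in\mathcal P_*$, let $\mathcal N_\gamma$ be the event that $\gamma$ has a selection with $\sigma r\le\eta'$. On this event the selected classes are the only heavy ones. Hence the selection is unique, and the events $\mathcal N_\gamma$ are disjoint because distinct vertices have distinct supports. Selections with $\sigma r>\eta'$ contribute $o(c_I(s))$, since the measures $\nu_{I,\gamma}$ are tight. Together with Step 1, this gives

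$$\mathbb E\ell_I=c_I(s)\Big\{\sum_{\gamma\in\mathcal P_*}J_\gamma(z)+o(1)\Big\},\qquad\Pi_I(\mathcal N_\gamma)\to q_\gamma(z).$$

Given $\mathcal N_\gamma$, the posterior law of $(r,b,u,v)$ converges weakly to $\nu_\gamma/J_\gamma(z)$, and is therefore tight. On $\mathcal N_\gamma$,

$$W_1(Q,Q^\gamma)\le C\{\sigma(r+|b|+|v|)+\sqrt\sigma\,|u|\}.\tag{9}$$

The weight outside the $s$ heaviest classes is $\sigma r$. By Taylor's theorem, $\Delta(Q)/\sigma$ is bounded on bounded sets of $(r,b,u,v)$. The balls in the theorem are eventually disjoint, so all its assertions follow. ∎

### A.5 Proof of Corollary 1

The upper bound $O_\Pi(I^{-1/4})$ follows from (9). If $s>|T_a|$, each $\gamma\in\mathcal P_*$ has a non-pivot pair $(e,t)$ with $t\in T_a$. On $\mathcal N_\gamma$, inequality (4) gives $W_1(Q_a,Q_a^\circ)\ge\eta'\sqrt\sigma\,|u_{et}|$. The limiting law of $u_{et}$ has a density, so the portmanteau theorem gives $\Omega_\Pi(I^{-1/4})$.

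If $s=|T_a|$, arm $a$ has no non-pivot pair. Then $W_1(Q_a,Q_a^\circ)\le C\sigma(r+|b|+|v|)$.

With independent priors, each arm is a separate problem with $L=1$, where $s=|T_a|$. Its sample size is $\lambda_aI\{1+o(1)\}$, so the preceding bound applies. ∎

### A.6 Proof of Corollary 2

Condition on the data and on all weights and atoms, but not on the labels. The $I$ cluster contributions to $\hat\tau$ are independent and bounded, so $\hat\tau$ has variance $O(1/I)$. The $i$th contribution has mean $\mu(A_i,\mathbf M_i)$, where $\mu$ is its conditional expectation under the fitted model. Thus $\hat\tau$ has mean $\hat P\mu$, with $|\mu|\le2\|\kappa\|_\infty$.

Under the fitted model, members of a cluster are independent given its class. Each value of $\kappa$ in $\hat\tau$ uses only one potential mediator from each member. Iterated expectation therefore gives $P_Q\mu=Q\tau$. Hence the mean of $\hat\tau$ differs from $Q\tau$ by at most $C|\hat P-P_Q|$, which tends to zero in posterior probability. Since $\tau$ is a polynomial, $Q\mapsto Q\tau$ is $W_1$-continuous, and Theorem 2 applies. ∎

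### A.7 Proof of Proposition 1

*Step 1: reduction to two coordinates.* Every fixed neighborhood of $P^\circ$ has prior probability bounded away from zero. So for every $c>0$, the normalizing constant $\mathbb E\ell_I$ eventually exceeds $e^{-cI}$. Consistency follows from (2).

Let $\theta$ be the type of arm $0$. Let $U_0$ be a small closed interval around $\theta$, and let $U_1$ be a small compact neighborhood of the two types of arm $1$. By Lemma 2(i), $X_1,X_2\in U_0\times U_1$ with posterior probability tending to one.

Let $\hat H$ be the empirical law of the other $I^4$ atoms. By Hoeffding's inequality, $|(\hat H-H)\phi|\le1/I$ outside an event of prior probability $Ce^{-cI^2}$. That event is also negligible under the posterior.

On these two events, replacing $\hat H$ by $H$ changes the log-likelihood by $O(\varepsilon)$, and $h(X_1)h(X_2)$ lies between positive constants. After the replacement, the likelihood factorizes over the arms. The conditional posterior of $(x_1,x_2)=(X_{1,0},X_{2,0})$ is thus within constant factors of the law on $U_0^2$ with density proportional to $e^{\mathcal L}$, where

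$$\mathcal L(x_1,x_2)=I_0\sum_{\mathbf m}\hat f\log g_{x_1,x_2},\qquad g_{x_1,x_2}=(1-\varepsilon)(p_1f_{x_1}+p_2f_{x_2})+\varepsilon\!\int\! f_x\,dH_0(x).$$

Here $I_0$ and $\hat f$ are the sample size and empirical law of arm $0$, and $H_0$ is the corresponding marginal of $H$.

*Step 2: curvature.* Let $\theta^*$ maximize $\mathcal L(x,x)$ over $[0,1]$, and put $g^*=g_{\theta^*,\theta^*}$. Comparison with $x=\theta$ gives $\mathrm{KL}(\hat f\,\|\,g^*)=O(\varepsilon^2)$. By Pinsker's inequality, $|g^*-f_\theta|$ and $|\theta^*-\theta|$ are $O(\varepsilon)$.

The polynomial $G(x)=\sum_{\mathbf m}(\hat f/g^*-1)f_x$ has coefficients $O(\varepsilon)$ and satisfies $G'(\theta^*)=0$. Moreover, $\hat f/g^*-1=1-g^*/f_\theta+o(\varepsilon)$, and

$$\sum_{\mathbf m}\frac{f_xf_{x'}}{f_\theta}=\Big\{1+\frac{(x-\theta)(x'-\theta)}{\theta(1-\theta)}\Big\}^N.$$

Integrating over the mixing distribution of $g^*$ and differentiating twice gives

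$$G''(\theta)\le-\frac{N(N-1)\,\varepsilon}{\theta^2(1-\theta)^2}\int(x'-\theta)^2dH_0(x')+o(\varepsilon).$$

Since $G'''=O(\varepsilon)$, a sufficiently small fixed $U_0$ has $-C\varepsilon\le G''\le-c\varepsilon$ throughout.

*Step 3: concentration.* Put $S_j=\sum_kp_k(x_k-\theta^*)^j$ and $g=g_{x_1,x_2}$. Comparing the means of one mediator gives $|g-g^*|\ge c|S_1|$, and Taylor's theorem gives $|g-g^*|\le C(|S_1|+S_2)$.

Expand the logarithm in $\mathcal L$ about $g^*$. The linear term is $I_0(1-\varepsilon)\sum_kp_k\{G(x_k)-G(\theta^*)\}$. The remainder lies between $-CI|g-g^*|^2$ and $-cI|g-g^*|^2$. Hence, on $U_0^2$,

$$-CI(\varepsilon S_2+S_1^2+S_2^2)\le\mathcal L(x_1,x_2)-\mathcal L(\theta^*,\theta^*)\le-cI(\varepsilon S_2+S_1^2).$$

Use the linear coordinates $(S_1,x_1-x_2)$, in which $S_2=S_1^2+p_1p_2(x_1-x_2)^2$. The lower bound is at least $-C$ when $|S_1|\le\sigma$ and $|x_1-x_2|\le\varepsilon$. The upper bound gives a Gaussian envelope with the same two scales, because $(I\varepsilon)^{-1/2}=\varepsilon$. Thus $|x_k-\theta|=O_\Pi(\varepsilon)$ for $k=1,2$. Finally, $W_1(Q_0,Q_0^\circ)\le\varepsilon+\max_k|x_k-\theta|$. ∎
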